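# Universally Optimal Distributed Gaussian Process Regression under Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents joined by links of limited bit rate observe a common function through streaming noisy samples. We determine how well each agent can learn that function, on every undirected network and for arbitrary input distributions, noise levels, sampling rates and link rates. The prior is a Gaussian process of Matérn type. We construct one protocol that gives every agent, within $t\cdot\mathrm{polylog}$ rounds, an error at most a constant times the smallest error that any $t$-round protocol devoted to that agent could achieve. Competing protocols may use interaction, network coding and unlimited computation, while ours only adds local statistics along trees. Up to these factors, the Pareto frontier of collaborative learning is therefore a single point.

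## I. INTROD​UCTION

Gaussian process regression (GPR) is a standard way for robots and sensors to learn a spatial field. An agent can improve its estimate with the data of others, but those data must cross links of limited capacity.

Yuan and Zhu [1] give a distributed online GPR algorithm with bounded messages. They prove a Pareto improvement: communication helps some agents and harms none, relative to their own nearest-neighbor predictions. Recent algorithms exchange recursive sufficient statistics [2] or selected inducing points [3]. Gossip with unrestricted messages attains the centralized rate once each agent has enough samples [4]. These works do not determine how much an agent *could* gain from given links, or whether one agent's gain must limit another's.

Matching upper and lower bounds are known when the agents report to a center or share a blackboard. They cover the Gaussian CEO problem [5], parametric estimation [6], [7], and nonparametric estimation [8], [9], [10]. For general graphs, [11] and [12] derive cut-set lower bounds, without a protocol that matches them on every graph. Network lower bounds in decentralized learning usually restrict the algorithm, for instance to linear-span methods [13].

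Our work is also related to graph-specific bounds in distributed computing [14]. The closest in method is that of Haeupler, Wajc and Zuzic [15], who obtain algorithms for unicast and spanning-tree problems that are nearly optimal on every graph. This property is called universal optimality. Estimation adds a difficulty, because no particular sample has to be delivered. A protocol may combine very small amounts of information from many agents, and it may use a few bits from a well-informed agent to steer the others.

**Contribution statement.** We prove what is, to our knowledge, the first universal optimality theorem for nonparametric learning over rate-limited networks.

- We characterize each agent's optimal error by a tree-packing problem, up to a constant factor in error and a polylogarithmic factor in time.
- We construct, in polynomial time, one protocol that attains this error for all agents together.
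- We prove the converse for unrestricted protocols, using a pooling inequality that remains effective when interactive help arrives from elsewhere in the network.

The proofs borrow moving cuts [15], [16], network decompositions [17], exponential link prices [18], random delays [19] and reverse hypercontractivity [20]. Liu and Özgür [21] used the last of these in a related way for the relay channel. Section IV-E states the limitations of the result.

*Notations:* The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2$ norm, according to its argument. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the dimension $d$, the kernel and the constant $\gamma$ below. They never depend on the network.

## II. PROBLEM STATEMENT

*Network model.* The agents form a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ vertices. In each round, link $e$ carries an integer number $b_e\ge1$ of bits in each direction. In a *protocol*, each message is an arbitrary measurable function of the sender's samples, the messages it has received, and shared randomness.

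*Observation model.* Let $\mathcal Z=[0,1)^d$. In each round, agent $i$ draws $m_i\ge0$ inputs from a probability measure $\mu_i$ on $\mathcal Z$. At each input $z$ it observes

$$y=\eta(z)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma_i^2).$$

The inputs, the noise variables and $\eta$ are independent. The measures $\mu_i$ are arbitrary, so they may be point masses or have disjoint supports.

**Assumption II.1** (Kernel). The function $\eta$ is a centered stationary Gaussian process on $\mathbb R^d$. For some $\nu>0$, its spectral density lies between two positive multiples of $(1+\|\omega\|)^{-2\nu-d}$. ∎

Every Matérn kernel satisfies this assumption.

**Assumption II.2** (Coarse knowledge of the inputs). For each agent $i$ and dyadic cube $Q$, a number $p_i(Q)$ is known with $\mu_i(Q)\le p_i(Q)\le\gamma\mu_i(Q)$. ∎

The realized inputs remain private.

*Problem Statement.* For an agent $o$, define

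$$E_o^*(t)=\inf\ \mathbb E\|\hat\eta_o-\eta\|^2_{L^2(\mathcal Z)},$$

where the infimum is over all $t$-round protocols and all estimates $\hat\eta_o$ that $o$ can then form. Each agent has its own infimum. We seek these quantities, and one protocol that approaches all of them.

Fix the horizon $t$. Let $N$ be an upper bound on $n,t,m_i,b_e,\sigma_i^2,\sigma_i^{-2}$, and let $L=\lceil\log_2N\rceil$. We take $N$ larger than a sufficiently large constant, so that constants can be absorbed in powers of $L$.

## III. PRELIMINARIES

If $X$ is a sum of independent variables in $[0,M]$, the Chernoff bounds give

$$P\{X\ge x\}\le2^{-x/M}\ \text{ for }x\ge6\mathbb EX,\qquad P\{X\le\tfrac12\mathbb EX\}\le e^{-\mathbb EX/(8M)}.\tag{1}$$

We use the following case of Borell's reverse hypercontractive inequality [20]. Let $Z,Z'$ be independent standard Gaussian vectors, let $0\le\varrho<1$, and let $A$ be measurable. Then

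$$\mathbb E\ln P\{\varrho Z+\sqrt{1-\varrho^2}\,Z'\in A\mid Z\}\ \ge\ \frac{\ln P\{Z\in A\}}{1-\varrho^2}.\tag{2}$$

A *price vector* $\ell$ assigns a number $\ell_e>0$ to each link. Let $\mathrm{dist}_\ell$ be the shortest-path metric with link lengths $\ell_e+1/t$. A path of length $a$ has price at most $a$ and at most $at$ links. Define the total and local volumes

$$\mathrm{Vol}(\ell)=\sum_etb_e\ell_e,\qquad V(o,\ell)=\sum_{v:\ \mathrm{dist}_\ell(v,o)\le4}\ \sum_{e\ni v}tb_e\ell_e .$$

**Lemma III.1** (Decomposition, after [17]). Fix a shortest-path metric and $a>0$. Any set of agents can be partitioned into clusters, colored with at most $L+1$ colors, so that:

1. distinct clusters of one color are at distance greater than $2a$;
2. any two members of a cluster are joined by a path of length at most $4aL$ that stays within distance $a$ of the cluster.

We call this an *$a$-decomposition*.

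**Proof:** To form one color, declare all uncolored agents available, and join two available agents if their distance is at most $2a$. Grow a breadth-first ball in this auxiliary graph until the next layer is no larger than the ball. This occurs by radius $\log_2n$. Make the ball a cluster, make the ball and its next layer unavailable, and repeat.

At least half of the uncolored agents receive the color, and property 1 holds. Each auxiliary edge corresponds to a path of length at most $2a$ whose vertices are within distance $a$ of an endpoint. This gives property 2. ∎

## IV. ROUTED GPR

The method has an offline planner and an online protocol. The planner decides which agents report on each dyadic cube and along which links. The protocol adds their statistics and fits local polynomials.

### A. Plans and schedules

Fix an integer $q$ such that every polynomial $g$ of degree at most $\lfloor\nu\rfloor$ on a cube oscillates by at most $\frac12\sup|g|$ on each subcube of relative side $2^{-q}$. Such a $q$ exists by equivalence of norms. Let $J\ge q$ be the least integer with $2^{dJ}\ge N^5$.

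Level $j\in\{0,\dots,J\}$ consists of the $D=2^{dj}$ dyadic cubes of side $h=2^{-j}$. At that level, put

$$w_i(Q)=t\,m_i\,p_i(Q),\qquad s_i=\text{the least power of two that is at least }\min\{1,h^{2\nu}/\sigma_i^2\}.$$

The *weight* $w_i(Q)$ estimates the number of samples of agent $i$ in $Q$. The number $s_i$ measures the signal-to-noise ratio of one sample at resolution $h$.

A *tree over $\mathcal G$* is a rooted tree whose nodes are labelled by agents, with adjacent nodes labelled by adjacent agents. Labels may repeat, so a tree may contain several copies of a link.

A *plan* for $Q$ has a set $\mathcal A$ of source agents and two trees over $\mathcal G$ with the same root label.

- In the *collection tree*, each source is attached to one node bearing its label. An edge has load $\min\{1,\sum_iw_i(Q)\}$, the sum being over the sources below it.
- In the *delivery tree*, each edge has load one. The plan *serves* the agents that label this tree.

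The *strength* of the plan is $\sum_{i\in\mathcal A}s_iw_i(Q)$. Its *cost* under $\ell$ is the sum, over tree edges, of load times price.

**Definition IV.1.** Let $K=L^{11}$. A *schedule* assigns to each cube of level at most $J$ a family of plans, possibly empty, such that:

1. every plan has strength at least $1/K$, and its trees have depth at most $Kt$;
2. the plans for any one cube contain at most $K$ copies of each link;
3. at each level, the total load on link $e$ is at most $Ktb_e$.

Let $u_j(o)$ be the number of level-$j$ cubes for which no plan serves $o$. The *deficit* of $o$ is

$$\Phi_o=\sum_{j=0}^J2^{-j(2\nu+d)}u_j(o).\qquad∎$$

### B. Online protocol

**Algorithm 1** (Routed GPR).

1. Sample for $KL^2t$ rounds. For each cube $Q$, agent $i$ forms the record $\sum s_i\,\big(y,(z^\alpha)_{|\alpha|\le\lfloor\nu\rfloor}\big)$, summed over its samples in $Q$.
2. Add the records up each collection tree, sending nothing along an edge with no sample below it. Copy the total down the delivery tree.
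3. For each cube on which it is served, agent $o$ divides one such total by its $\alpha=0$ entry. This gives a weighted mean $\bar y_Q$ and the moments of a probability measure $\lambda_Q$ on $Q$.
4. Call a cube *covered* if its level is at most $J-q$ and $o$ is served on all its descendants $q$ levels down. To predict at $z$, find the largest uncovered dyadic cube containing $z$. If it is $\mathcal Z$, output zero.
5. Otherwise let $P$ be the parent of that cube, and let $Q$ range over the descendants of $P$ that are $q$ levels down. Output $\sum_Qa_Q\bar y_Q$, clipped to $[-N,N]$. Here $a$ is the least-norm vector with $\sum_Qa_Q\int g\,d\lambda_Q=g(z)$ for all polynomials $g$ of degree at most $\lfloor\nu\rfloor$.

Timing and rounding are specified in Section V-A.

### C. Offline planner

The planner treats each level separately. Its first routine looks for a cheap plan for one cube and one agent.

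Given $o$ and $\ell$, let $\mathcal B=\{i:\mathrm{dist}_\ell(i,o)\le2\}$ and $\varphi=L^{-8}$. Call $i\in\mathcal B$ *sharp* if $s_i>L^{-10}$, and *weak* otherwise. For a weak agent, let $r_i\le1$ be the least power of two that is at least $L^{10}s_i$.

The *scales* are the powers of two between $\min r_i$ and $1$. There are $O(L)$ of them. For each scale $r$, fix a $2$-decomposition of $\mathcal B$ in the metric $\mathrm{dist}_{\ell/r}$. These decompositions do not depend on the cube.

**Algorithm 2** (Route$(Q,o,\ell)$).

1. If the sharp agents have total weight at least $1/20$, take a minimal set of them with this property. Join it to $o$ by a shortest-path tree and return that plan.
2. Start with all weak agents, and put $x_i=\min\{s_iw_i(Q),\varphi\}$. Suppose that for some cluster $U$ of some scale $r$, the remaining agents $i\in U$ with $r_i\le r$ form a nonempty set with $\sum x_i<\varphi r$. Remove these agents and *charge* them to $U$. Repeat while possible.
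3. If no agent remains, return *failure*. Otherwise return the plan constructed in Lemma V.1.

The second routine treats all cubes and agents under one price vector. It maintains integer counters $\hat u(o)$, which are set to zero at the start of the level.

**Algorithm 3** (Share$(\ell)$). Rescale $\ell$ so that $\mathrm{Vol}(\ell)=1$. Initially every agent is active and its list $\mathcal Q(o)$ contains all $D$ cubes. Let $r_0$ be the largest power of two not exceeding $1/(nD)$. For $r=r_0,2r_0,\dots,64$, do the following.

1. Take a $4$-decomposition of the active agents in $\mathrm{dist}_{\ell/r}$. In each cluster, a member with the smallest counter becomes the *leader*. The other members become inactive. Each of them is to receive from the leader every cube on its list that the leader obtains at any stage. Delivery uses a shortest-path tree in the $4$-neighborhood of the cluster.
2. Each leader $o$ calls Route$(Q,o,\ell/r)$ for every $Q\in\mathcal Q(o)$. It keeps the returned plans and deletes the corresponding cubes from its list.
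3. If $|\mathcal Q(o)|\ge20V(o,\ell/r)$, the leader abandons its list and becomes inactive. If also $|\mathcal Q(o)|>\hat u(o)$, set $\hat u(o)=|\mathcal Q(o)|$ and restart Share.

**Algorithm 4** (Planner).

1. Call Share $D$ times, keeping the counters between calls. In each call use
$$\ell_e=\frac1{tb_e}\exp\Big(\frac{f_e}{DL^6tb_e}\Big),$$
where $f_e$ is the total load placed on $e$ by the earlier calls.
2. For each cube, draw $L^2$ of the calls independently and uniformly, and keep their plans for that cube.

### D. Performance guarantee

**Theorem IV.2** *(Optimal error on every network).* Suppose Assumptions II.1 and II.2 hold.

**Part I:** For any schedule, Algorithm 1 can be executed in at most $L^{41}t$ rounds, and every agent $o$ obtains $\mathbb E\|\hat\eta_o-\eta\|^2\le C\Phi_o$.

**Part II:** Algorithm 4 uses $N^{O(1)}$ real-arithmetic operations. With probability at least $1-1/N$, it returns a schedule with $\Phi_o\le C\,E_o^*(t)$ for every agent $o$.

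**Corollary IV.3** *(Universal optimality).* One protocol with at most $L^{41}t$ rounds satisfies

$$\mathbb E\|\hat\eta_o-\eta\|^2\le C\,E_o^*(t)\qquad\text{for all }o\in\mathcal V .$$

Moreover, the least deficit $\Phi_o^*(t)$ over all schedules satisfies

$$c\,E_o^*(L^{41}t)\le\Phi_o^*(t)\le C\,E_o^*(t).\qquad∎$$

### E. Discussion

*Relevance.* The benchmark $E_o^*(t)$ lets the whole network work for agent $o$. Serving the agents one after another would cost a factor $n$ in time. Corollary IV.3 reduces this to a polylogarithmic factor, even when the agents sample different regions. It also shows that interaction and coding have at most a polylogarithmic advantage in time over sums along trees.

*Online use.* Running the protocol for $t=1,2,4,\dots$ removes the need to know the horizon. Each sample updates $O(L)$ records. Each prediction descends $O(L)$ levels and solves one linear system of constant size.

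*Time-varying links.* The lower bound also holds for every directed, time-varying subnetwork of $\mathcal G$. If each direction of each link is available at least once in every $B$ rounds, the protocol works with a further slowdown of $B$.

*Limitations.* The planner is centralized, and the exponent $41$ is not intended to be practical. Unlike [1], we draw each agent's inputs from a fixed distribution. We do not claim optimality for arbitrary directed graph sequences, or for infinitely smooth kernels.

## V. PROOFS

Section V-A proves Part I. Section V-B shows that the planner's deficits are controlled by its counters. Section V-C shows that the counters bound the error of every protocol from below. Section V-D combines the two.

### A. Proof of Theorem IV.2 Part I

Outline: We bound the deficit from below so that very small errors can be ignored. We then schedule the packets and estimate the prediction error.

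A cube with a plan has $\sum_iw_i(Q)\ge1/K$, and the weights at one level sum to at most $\gamma N^3$. Hence at least half of the level-$J$ cubes have no plan, and

$$\Phi_o\ge\tfrac12\,2^{-2\nu J}\ge N^{-C}.\tag{3}$$

Round the inputs down to a sufficiently fine dyadic grid of spacing $N^{-O(1)}$. This preserves their cubes. Round the labels to the same precision and clip them to $[-N^2,N^2]$. Records then have $O(L)$ bits and are added exactly. The prediction weights are bounded, as shown below, and $\eta$ is Hölder continuous in mean square. So these changes, and the final clipping, add less than the right side of (3) to the error. We ignore them from now on.

*Timing.* Run the levels in succession, and divide time into frames of $K^2L^6$ rounds. Give each cube an independent uniform delay $\delta\in\{1,\dots,t\}$. A collection edge leaving depth $k$ is used in frame $\delta+Kt-k$. A delivery edge entering depth $k$ is used in frame $\delta+Kt+k$.

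The load on link $e$ in a given frame is a sum over cubes of independent variables in $[0,K]$, with mean at most $Kb_e$. By (1) and a union bound, we can fix delays for which all these loads are at most $KL^2b_e$.

A tree edge of load one sends at most one packet. Any other tree edge sends at most as many packets as there are samples below it. For a given link and frame, this second count has mean at most $K^2L^4b_e$, and each sample contributes at most $K$ to it. By (1), the link has at most $7K^2L^4b_e$ packets in that frame, except with probability $2^{-L^2}$. These packets fit, since each has $O(L)$ bits including its label.

There are $O(L)$ levels, each with at most $3Kt$ frames. Including the sampling phase, at most $K^3L^8t=L^{41}t$ rounds are used.

*Accuracy.* The $\alpha=0$ entry of a delivered total has mean at least $L^2/\gamma$. By (1), it is at least one except with probability $e^{-L^2/(8\gamma)}$. All exceptional events depend only on the inputs. Because predictions are clipped, their contribution to the error is negligible by (3).

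Condition on inputs outside these events. The noise in $\bar y_Q$ has variance

$$\frac{\sum s_i^2\sigma_i^2}{(\sum s_i)^2}\le2h^{2\nu},$$

where the sums run over the contributing samples.

Let $P$ be a covered cube. The choice of $q$ gives $\max_Q|\int g\,d\lambda_Q|\ge\frac12\sup_P|g|$ for every polynomial $g$ of degree at most $\lfloor\nu\rfloor$. By duality, reproducing weights exist with $\sum|a_Q|\le2$. The least-norm weights therefore satisfy $\|a\|\le2$.

The signed measure $\delta_z-\sum_Qa_Q\lambda_Q$ has bounded total variation and annihilates these polynomials. If $P$ has side $H$, the Fourier transform of this measure is at most $C\min\{1,(H\|\omega\|)^{\lfloor\nu\rfloor+1}\}$ in modulus. Thus

$$\mathbb E\Big(\eta(z)-\sum_Qa_Q\!\int\!\eta\,d\lambda_Q\Big)^2\le C\int\frac{\min\{1,(H\|\omega\|)^{2\lfloor\nu\rfloor+2}\}}{(1+\|\omega\|)^{2\nu+d}}\,d\omega\le CH^{2\nu}.$$

The maximal uncovered cubes partition $\mathcal Z$, and one of side $H$ contributes at most $CH^{2\nu+d}$ to the integrated error. Each of them either has an unserved descendant $q$ levels down or lies at level $J-q+1$. Summing gives $C(\Phi_o+2^{-2\nu J})$, which is at most $C\Phi_o$ by (3). ∎

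### B. Analysis of the planner

**Lemma V.1.** Unless Route$(Q,o,\ell)$ fails, it returns a plan rooted at $o$, with a trivial delivery tree, that has strength at least $L^{-11}$, cost at most $L^4$ and depth at most $L^3t$. The plan contains at most $L^3$ copies of each link and stays within $\mathrm{dist}_\ell$-distance $4$ of $o$.

**Proof:** In step 1, the chosen set is a single agent or has weight less than $1/10$. The plan has cost at most $2$, depth at most $2t$ and strength at least $L^{-10}/20$.

Suppose instead that agents remain after step 2. Call them the *core*, and let $X$ be the sum of their $x_i$. We build a tree on the whole core and then extract a cheap part of it.

Call a cluster of scale $r$ *live* if it contains a core agent with $r_i\le r$, and choose one such agent as its *head*. Since step 2 has stopped, $X\ge\varphi$ and there are at most $X/(\varphi r)$ live clusters of scale $r$.

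The *terminals* of a live cluster of scale $r$ are the heads of scale $r/2$ that it contains and its core agents with $r_i=r$. Join the terminals to the head by a shortest-path tree in the $2$-neighborhood of the cluster, in the metric $\mathrm{dist}_{\ell/r}$. Join the heads of scale $1$ to $o$ by a shortest-path tree. Glue these trees at the heads, and attach each core agent $i$ at scale $r_i$.

A path at scale $r$ has price at most $8Lr$ and at most $8Lt$ links. So every path to the root has price at most $17L$ and at most $L^3t$ links. Trees of one scale and color are disjoint, which bounds the number of copies. The tree stays within distance $4$ of $o$ because $\mathrm{dist}_\ell\le\mathrm{dist}_{\ell/r}$.

The function $\min\{1,\cdot\}$ is subadditive, and $r_i\min\{1,w_i(Q)\}\le2L^{10}x_i$. The cost of the whole tree is therefore at most

$$\sum_r8Lr\,\frac{2X}{\varphi r}+\sum_i8Lr_i\min\{1,w_i(Q)\}+\frac{2X}\varphi\le17L^{11}X.$$

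List the core in depth-first order. Cut the list into $g\ge1$ consecutive blocks with $\sum x_i\in[\varphi,2\varphi)$, and a remainder with $\sum x_i<\varphi$. Then $X\le3\varphi g$.

The sources below any tree edge form an interval of the list. If that interval meets a block, it either lies inside the block or contains the block's first or last member. An edge is of the first kind for at most one block. Hence, for some block, the union of its paths to the root has cost at most

$$17L^{11}X/g+34L\le L^4.$$

This plan has strength at least $\varphi$. ∎

**Lemma V.2.** A completed run of Share leaves each agent $o$ unserved on at most $\hat u(o)$ cubes. Its plans have total cost at most $L^7\,\mathrm{Vol}(\ell)$ and depth at most $L^3t$. For each cube, they contain at most $L^6$ copies of each link.

**Proof:** An agent still active after scale $64$ has fewer than $40/64$ cubes on its list, so its list is empty. An agent that abandons its list without causing a restart misses at most $\hat u(o)$ cubes. Every other agent misses only cubes that its leader misses, and its leader has a counter no larger than its own. Downward induction on the scale proves the first claim.

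There are at most $7L$ scales. At scale $r$, one list entry costs at most $L^4r$, whether it is obtained from Route or along a delivery path of price at most $16Lr$. The cost at scale $r_0$ is at most $nDL^4r_0\le L^4$.

An agent entering a later scale $r$ was a leader at scale $r/2$, and its list has fewer than $20V(o,2\ell/r)$ entries. Leaders of one color have disjoint balls of radius $4$, so their local volumes sum to at most $4/r$. The lists thus have at most $80(L+1)/r$ entries in total. Summing over the scales bounds the cost by $L^7$.

For a fixed cube, attach each delivery piece at the node where its leader obtains the cube. Scales decrease along a delivery path, so its depth is at most $7L\cdot16Lt\le L^3t$. For a fixed scale and color, the collection trees are disjoint by Lemma V.1, and so are the delivery pieces. Each link therefore has at most $7L(L+1)(L^3+1)\le L^6$ copies. ∎

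**Lemma V.3.** With probability at least $1-1/N$, Algorithm 4 returns a schedule with $u_j(o)\le2\hat u_j(o)$ for all $j$ and $o$, where $\hat u_j(o)$ is the final counter at level $j$.

**Proof:** One call adds load at most $DL^6$ to a link. By Lemma V.2 and the inequality $e^x\le1+2x$ on $[0,1]$, the call multiplies $\mathrm{Vol}(\ell)$ by at most $1+2L/D$. After $D$ calls,

$$\sum_e\exp\Big(\frac{f_e}{DL^6tb_e}\Big)\le|\mathcal E|\,e^{2L}\le e^{4L}.$$

So the average load per call is at most $4L^7tb_e$.

After the random selection, the load on $e$ is a sum of independent variables in $[0,L^6]$ with mean at most $4L^9tb_e$. By (1), it exceeds $Ktb_e$ with probability at most $2^{-L^2}$. The other conditions of Definition IV.1 follow from Lemmas V.1 and V.2.

At most $2\hat u(o)$ cubes are unserved for $o$ in more than half of the calls. Any other cube remains unserved for $o$ with probability at most $2^{-L^2}$. A union bound finishes the proof. ∎

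### C. Lower bound for arbitrary protocols

#### 1) Pooling weak observations

The first lemma replaces many independent weak observations by copies simulated from one shared observation. The loss depends on the length of the transcript and not on the number of observers.

**Lemma V.4** *(Pooling).* Fix a vector $\theta$. Let $X_U=A_U\theta+\xi_U$, where the $\xi_U$ are independent standard Gaussian vectors and $\|A_U\|^2\le\rho<\lambda$. Define

$$Y=\theta+\lambda^{-1/2}\zeta,\qquad \tilde X_U=A_UY+(I-A_UA_U^T/\lambda)^{1/2}\xi'_U,$$

with further independent standard Gaussian vectors $\zeta,\xi_U'$. Let $T$ be a function with at most $2^B$ values whose level sets are product sets $\prod_US_U$. Put $\beta=\rho/(\lambda-\rho)$. Then, for every set $F$ of values,

$$P\{T(X)\in F\}^{1+\beta}\le2^{\beta B}\,P\{T(\tilde X)\in F\}.$$

**Proof:** We first show that every product set $S$ satisfies

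$$P\{\tilde X\in S\}\ge P\{X\in S\}^{1+\beta}.\tag{4}$$

This is also a case of the reverse Hölder inequality in [22]. The $\tilde X_U$ are independent given $\zeta$, so Jensen's inequality gives

$$\ln P\{\tilde X\in S\}\ge\sum_U\mathbb E\ln P\{\tilde X_U\in S_U\mid\zeta\}.$$

Fix $U$, and put $M=A_U/\sqrt\lambda$ and $\varrho^2=\rho/\lambda$. With fresh standard Gaussian vectors $Z',Z''$, the vector

$$Z=\varrho^{-1}M\zeta+(I-MM^T/\varrho^2)^{1/2}Z''$$

is standard Gaussian. Given $\zeta$, the vector $\varrho Z+\sqrt{1-\varrho^2}Z'$ has the law of $\tilde X_U-A_U\theta$. By Jensen's inequality in $Z''$ and then (2), the $U$-th term is at least $(1-\varrho^2)^{-1}\ln P\{X_U\in S_U\}$. Since $(1-\varrho^2)^{-1}=1+\beta$, this proves (4).

Now sum (4) over the level sets in $F$, and use $(\sum_{k=1}^mp_k)^{1+\beta}\le m^\beta\sum_{k=1}^mp_k^{1+\beta}$. ∎

#### 2) From a network protocol to a short transcript

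We strengthen the competing protocols by giving every agent all its samples before round one.

**Lemma V.5** *(Moving cut, after [15], [16]).* Consider sets $U$ of agents that are pairwise at $\mathrm{dist}_\ell$-distance greater than $4$, and at distance greater than $2$ from $o$. Let $X_U$ be data held inside $U$. Fix all other data and all randomness of a $t$-round protocol. Then the output of $o$ is determined by a function $T((X_U)_U)$ whose level sets are product sets and which has at most $2^B$ values, where

$$B\le\sum_U\ \sum_{(u,v)}tb_{uv}\ell_{uv}.$$

The inner sum is over directed links with $\mathrm{dist}_\ell(u,U)\le2$ and $v\notin U$.

**Proof:** For $x\in[0,1]$, define the growing regions

$$R_U(\tau)=\{v:\mathrm{dist}_\ell(v,U)\le x+\tau/t\},\qquad\tau=0,\dots,t.$$

Regions of different sets are disjoint, and none contains $o$. Let $T$ list every message sent in a round $\tau$ from some $u\in R_U(\tau-1)$ to some $v\notin R_U(\tau)$.

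Since $\mathrm{dist}_\ell(v,U)\le\mathrm{dist}_\ell(u,U)+\ell_{uv}+1/t$, a given message is listed only for $x$ in an interval of length at most $\ell_{uv}$. Averaging over $x$ gives a choice of $x$ that meets the stated bound.

Induction on $\tau$ gives two facts. The state of an agent outside all regions is determined by the messages listed so far. The state of an agent in $R_U(\tau)$ is determined by those messages and $X_U$. Indeed, any message reaching such an agent from a region that does not contain it is listed.

Thus $T$ determines the output of $o$. Each listed message is a function of the earlier listed messages and of a single $X_U$, so the level sets of $T$ are product sets. ∎

#### 3) Local components of the prior

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_Q$ be $\psi$ translated and dilated onto $Q$. For an estimate $\hat\eta_o$, define its error at level $j$ by

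$$e_j=\mathbb E\sum_{Q\text{ of level }j}\frac{\langle\hat\eta_o-\eta,\psi_Q\rangle^2}{\|\psi_Q\|^2}.$$

**Lemma V.6.** We have $\sum_je_j\le C\,\mathbb E\|\hat\eta_o-\eta\|^2$. Moreover, there is a constant $c_0\in(0,1]$ such that, at each level, $\eta$ has the law of

$$c_0h^\nu\sum_Q\theta_Q\psi_Q+g,$$

where the $\theta_Q$ are independent standard Gaussian variables, independent of the process $g$.

**Proof:** Functions $\psi_Q$ of one level have disjoint supports. If $Q'\subset Q$ is $k$ levels down, smoothness and $\int\psi=0$ bound the normalized inner product by $C2^{-k}2^{-kd/2}$. The block of the Gram matrix between these two levels has rows with disjoint supports of size $2^{kd}$. Its norm is therefore at most $C2^{-k}$. Summing over $k$ shows that the Gram matrix is bounded, which is the first claim.

The reproducing kernel Hilbert space of $\eta$ is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. For integers $k\ge0$, disjointness of supports gives

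$$\Big\|\sum_Q\theta_Q\psi_Q\Big\|_{H^k}^2\le C_kh^{d-2k}\|\theta\|^2.$$

Interpolation gives the bound $Ch^{-2\nu}\|\theta\|^2$ in $H^{\nu+d/2}$. For small $c_0$, the map $\theta\mapsto c_0h^\nu\sum\theta_Q\psi_Q$ is thus a contraction into the Hilbert space. Hence the kernel of $\eta$ minus $c_0^2h^{2\nu}\sum_Q\psi_Q\otimes\psi_Q$ is positive semidefinite. Take this difference as the covariance of $g$. ∎

#### 4) Failure of Route certifies error

**Proposition V.7.** Let $\mathcal Q$ be a set of level-$j$ cubes. Suppose that Route$(Q,o,\ell)$ fails for every $Q\in\mathcal Q$, and that $|\mathcal Q|\ge20V(o,\ell)$. Then every $t$-round protocol has

$$e_j\ge c\,|\mathcal Q|\,h^{2\nu+d}.$$

**Proof:** Outline: We condition on the inputs to obtain a Gaussian linear model. We then replace the data of the agents near $o$ by pooled data, one scale and color at a time. Finally, we take a union bound over what the distant agents can communicate. Write $V=V(o,\ell)$.

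*Step 1: Conditioning.* Call $Q\in\mathcal Q$ *spoiled* if either of the following holds:

- a sharp agent has a sample in $Q$;
- for some cluster $U$ of scale $r$, the samples in $Q$ of the agents charged to $U$ by Route$(Q,o,\ell)$ satisfy $\sum s_i>rL^{-7}$.

The first event has probability less than $1/20$, because step 1 of Route did not return. The sum in the second event has mean less than $rL^{-8}$ and terms at most $rL^{-10}$. By (1) and a union bound over clusters, $Q$ is spoiled with probability at most $1/10$.

With probability at least $4/5$, the set $\mathcal Q'$ of unspoiled cubes therefore has size $M\ge|\mathcal Q|/2\ge10V$. Condition on such inputs. Condition also on the protocol's randomness, on $g$, on the coefficients $\theta_Q$ with $Q\notin\mathcal Q'$, and on all labels outside the cubes of $\mathcal Q'$. The remaining coefficient vector $\theta\in\mathbb R^M$ is standard Gaussian.

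Subtract the conditioned part of $\eta$ from $\hat\eta_o$, and project onto the functions $c_0h^\nu\psi_Q$ with $Q\in\mathcal Q'$. This gives coefficients $\hat\theta$. Since $\|\psi_Q\|^2=h^d\|\psi\|^2$, it suffices to show that

$$p_0:=P\{\|\hat\theta-\theta\|^2\le M/100\}\le e^{-1/3}.\tag{5}$$

Subtract the conditioned part of $\eta$ from each remaining label and divide by $\sigma_i$. Every remaining label of an agent in $\mathcal B$ belongs to a weak agent. Assign it to the cluster to which that agent was charged for the corresponding cube. The labels assigned to a cluster $U$ of scale $r$ have the form $X_U=A_U\theta+\xi_U$. Each label involves one coordinate of $\theta$, with squared coefficient at most $s_i$. So $A_U^TA_U$ is diagonal, and

$$\|A_U\|^2\le rL^{-7}.\tag{6}$$

*Step 2: Pooling.* Group the clusters by scale and color. There are $G\le L^3$ groups. In a group of scale $r$, at most one cluster is within $\mathrm{dist}_{\ell/r}$-distance $2$ of $o$. Call that cluster *exceptional*.

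For $k=1,\dots,G$, replace the data of the nonexceptional clusters in group $k$ as in Lemma V.4. Use a fresh pooled observation $Y_k$ with $\lambda=L^{-3}/2$. Let $p_k$ be the probability of the event in (5) when the protocol is run after $k$ replacements.

Consider group $k$, of scale $r$. Condition on $\theta$ and on all data other than those being replaced. Given $\theta$, these other data are independent of both versions of the replaced data.

Apply Lemma V.5 with prices $\ell/r$. The links counted there start within $\mathrm{dist}_\ell$-distance $4$ of $o$, and each is counted for only one cluster. Hence $B\le V/r$. By (6), Lemma V.4 applies with $\beta\le rL^{-3}$. Removing the conditioning by Jensen's inequality gives

$$p_{k-1}^{1+\beta}\le2^{VL^{-3}}p_k.$$

We may assume $p_0>0$. With $a_k=-\ln p_k$, it follows that $a_k\le(1+L^{-3})a_{k-1}+VL^{-3}$. Therefore

$$a_G\le e\,(a_0+V).\tag{7}$$

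*Step 3: The distant agents.* After all replacements, the data in $\mathcal B$ are generated from the $Y_k$, the exceptional clusters and independent noise. By (6), these observations have total precision at most $\frac12+L^{-4}\le1$ in each coordinate. Given them, $\theta$ is Gaussian with covariance at least $I/2$.

By Anderson's inequality and the lower-tail bound for a chi-square variable, any estimate based only on the data in $\mathcal B$ satisfies the event in (5) with probability at most

$$P\{\chi_M^2\le M/50\}\le\big(e^{49/50}/50\big)^{M/2}\le e^{-1.4M}.$$

If $\mathcal V\setminus\mathcal B$ is nonempty, apply Lemma V.5 to this single set with prices $\ell$. Every counted link ends in $\mathcal B$, so the transcript has at most $2^V$ values. For each fixed value, the output of $o$ is a function of the data in $\mathcal B$. A union bound gives $p_G\le2^Ve^{-1.4M}$, and this also holds when $\mathcal B=\mathcal V$.

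Combining this bound with (7) and $V\le M/10$ gives

$$a_0\ge\frac{1.3M}e-\frac M{10}\ge\frac M3.$$

Since $M\ge1$, this proves (5). ∎

### D. Proof of Theorem IV.2 Part II

A counter $\hat u_j(o)$ is raised only to the size of a list that satisfies the hypotheses of Proposition V.7, with prices $\ell/r$. Every $t$-round protocol therefore has $e_j\ge c\,2^{-j(2\nu+d)}\hat u_j(o)$ at every level. By Lemmas V.3 and V.6,

$$\Phi_o\le2\sum_j2^{-j(2\nu+d)}\hat u_j(o)\le C\sum_je_j\le C\,\mathbb E\|\hat\eta_o-\eta\|^2.$$

Taking the infimum over protocols, separately for each $o$, gives $\Phi_o\le CE_o^*(t)$.

Each restart increases a counter, so a level has at most $nD$ restarts. All other steps are shortest-path computations, decompositions and scans of $N^{O(1)}$ objects. ∎

## VI. EXAMPLES

We evaluate the deficit in two cases, with uniform inputs, unit noise and $\alpha=\nu/d$. We take $t\ge L^{41}$ and suppress polylogarithmic factors, both in $t$ and in the error. If the finest level on which most cubes can be served has $D$ cubes, the deficit is of order $D^{-2\alpha}$.

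*Star.* Let the center have no samples, and let each of $n$ leaves have rates $m$ and $b$. A leaf has weight $w=tm/D$ in each cube. A plan needs $k=\max\{1,D^{2\alpha}/w\}$ leaves and places load $\min\{1,w\}$ on each of their links. The level can be served when $k\le n$ and $Dk\min\{1,w\}\le ntb$, and only then. The optimal error of the center is therefore of order

$$(ntm)^{-\frac{2\alpha}{2\alpha+1}}+(ntb)^{-2\alpha}+\min\Big\{(ntb)^{-\frac{2\alpha}{2\alpha+1}},\ (nt^2mb)^{-\frac\alpha{\alpha+1}}\Big\}.$$

These exponents agree with the minimax rates known for this architecture [8], [10].

*Bounded degree.* Let every agent have bounded degree, one sample per round and one bit per link per round. Let $n_o(t)$ be the number of agents within $t$ hops of $o$. The depth and strength conditions force $D^{1+2\alpha}\le t\,n_o(t)$, and the links at $o$ force $D\le t$. A breadth-first tree meets both limits. The optimal error is of order

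$$\big(t\,n_o(t)\big)^{-\frac{2\alpha}{2\alpha+1}}+t^{-2\alpha}.$$

By Corollary IV.3, all agents attain their respective rates under one protocol.

## VII. CONCLUSION

On every undirected rate-limited network, the best error available to an agent is described by a packing of shallow aggregation trees. One packing is nearly optimal for all agents together. Whenever the planner gives up on part of the domain, its link prices certify that every protocol incurs a comparable error there. Computing the schedule inside the network, and treating arbitrary directed time-varying graphs, remain open.
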